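# A One-Sided Proof of the Uniform Stability of Regularization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Wibisono, Rosasco, and Poggio that a midpoint convexity condition on the penalty makes regularized empirical-risk minimization uniformly stable. Earlier proofs combine the optimality of two solutions, one for each of two neighboring datasets. We show that the optimality of one solution suffices, if we choose the one that does worse on the part of the objective shared by the two datasets. The theorem then follows from a single chain of four inequalities, under the original hypothesis and with the original constant. We also show that this constant cannot be improved.

## 1 Introduction

A regularization algorithm turns a dataset $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ into a predictor $f_\alpha$ by solving

$$\min_\alpha\ \Big\{\frac1n\sum_{i=1}^n V(f_\alpha(x_i),y_i)+\lambda\mathcal P(\alpha)\Big\},$$

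where $V$ is a loss, $\mathcal P$ is a penalty, and $\lambda>0$. The algorithm is *uniformly $\beta$-stable* if replacing one training point changes the loss at every test point by at most $\beta$. Bousquet and Elisseeff [4] derived generalization bounds from uniform stability and proved that Tikhonov regularization has this property.

Wibisono, Rosasco, and Poggio [12] isolated what that proof needs from the penalty. Their main theorem concerns convex Lipschitz losses. It says that if the solutions $a,b$ for any two neighboring datasets satisfy

$$\mathcal P(a)+\mathcal P(b)-2\mathcal P\Big(\frac{a+b}{2}\Big)\ \ge\ C\|a-b\|^\xi \tag{1}$$

with $C>0$ and $\xi>1$, then the algorithm is uniformly stable with an explicit $\beta$ of order $n^{-1/(\xi-1)}$. Liu, Lugosi, Neu, and Tao [7] later used the accompanying bound on $\|a-b\|$ under the name *argument stability*. Condition (1) involves only three points for each pair of datasets, and it does not require $\mathcal P$ to be convex or differentiable.

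We know of three ways to prove results of this kind. The first compares both solutions with intermediate points and adds the two inequalities. This is Lemma 20 of [4], on which the proof in [12] rests. The second plays the growth of one objective around its minimizer against the optimality of the other minimizer. It is the textbook argument in learning theory [9, 10] and in perturbation analysis [3]. The third compares first-order optimality conditions, as in [5], and needs more regularity than (1) provides. Versions of the stability bound for other norms and for approximate minimizers appear in [1, 11]. All three arguments use both minimization problems and estimate the loss at both exchanged data points.

Our observation is that half of this work is unnecessary. Informally, the proof is as follows. *Take the solution that does worse on the shared part of the objective, and move it halfway toward the other. If the two are at distance $d$, this saves at least $\lambda Cd^\xi/2$ on the shared part and costs at most $Kd/(2n)$ on the one remaining data point, where $K$ is the Lipschitz constant. A minimizer cannot be improved, so $n\lambda Cd^\xi\le Kd$.*

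Comparing a midpoint with the worse endpoint is a familiar device in the study of quasiconvex functions; see [2, 6, 8]. Our contribution is to use it to remove one of the two minimization problems from the stability proof. We are not aware of an earlier proof of this form.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with the earlier ones. Section 4 recovers the examples of [12] and shows that the constant is optimal. Section 5 contains closing remarks.

## 2 Problem Setting

We work in the setting of [12], and recall first the spaces and then the definition of stability.

### 2.1 Function Spaces and Losses

Let $\mathcal X$ be the input space, $\mathcal Y$ a real Hilbert space, and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\varphi_\gamma\colon\mathcal X\to\mathcal Y$, for $\gamma$ in a countable set $\Gamma$, be features with $\sum_\gamma|\varphi_\gamma(x)|_{\mathcal Y}^2\le\kappa$ for all $x$. Each $\alpha\in\ell_2(\Gamma)$ defines a predictor $f_\alpha=\sum_\gamma\alpha_\gamma\varphi_\gamma$. We write $\|\cdot\|$ for the norm of $\ell_2(\Gamma)$.

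Given a loss $V\colon\mathcal Y\times\mathcal Y\to[0,+\infty)$ and a point $z=(x,y)$, put $V_z(\alpha)=V(f_\alpha(x),y)$. We assume that

(i) each $V_z$ is convex;

(ii) $V$ is $L$-Lipschitz in its first argument.

Set $K=L\kappa^{1/2}$. By (ii) and the Cauchy–Schwarz inequality,

$$|V_z(u)-V_z(v)|\ \le\ L\sum_\gamma|u_\gamma-v_\gamma|\,|\varphi_\gamma(x)|_{\mathcal Y}\ \le\ K\|u-v\|. \tag{2}$$

### 2.2 Stability

Two datasets in $\mathcal Z^n$ are *neighbors* if they agree outside a single position $j$. An algorithm is *uniformly $\beta$-stable* if its outputs $a,b$ on any two neighbors satisfy

$$\sup_{z\in\mathcal Z}|V_z(a)-V_z(b)|\le\beta .$$

## 3 Stability of Regularization Algorithms

We now specify the algorithm, prove the theorem, and identify the steps that have been removed.

### 3.1 Regularization Algorithms

Fix $\lambda>0$ and a penalty $\mathcal P\colon\ell_2(\Gamma)\to[0,+\infty]$ that is not identically $+\infty$. On the dataset $(z_1,\dots,z_n)$, the algorithm returns a minimizer of

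$$\sum_{i=1}^nV_{z_i}+n\lambda\mathcal P,$$

which is $n$ times the objective of the introduction. As in [12], we take minimizers to exist but do not require uniqueness. Allowing the value $+\infty$ is harmless: $\mathcal P$ is finite at minimizers, and (1) forces it to be finite at their midpoint.

### 3.2 Stability from a Single Minimizer

The following is Theorem 3.5 of [12].

**Theorem 3.1.** *Let $C>0$ and $\xi>1$. If (1) holds for the outputs $a,b$ on every pair of neighboring datasets, then the algorithm is uniformly $\beta$-stable with*

$$\beta=\Big(\frac{L^\xi\kappa^{\xi/2}}{n\lambda C}\Big)^{\frac1{\xi-1}}.$$

*Proof.* Let $G=\sum_{i\ne j}V_{z_i}+n\lambda\mathcal P$ be the part that the two objectives share, and let $m=(a+b)/2$. By symmetry we may assume $G(b)\le G(a)$. The point $a$ minimizes $G+V_z$, where $z$ is the $j$th point of its dataset. Hence

$$
\begin{aligned}
n\lambda C\|a-b\|^\xi
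&\le G(a)+G(b)-2G(m) &&\text{by (1) and convexity of the losses}\\
&\le 2\big(G(a)-G(m)\big) &&\text{since } G(b)\le G(a)\\
&\le 2\big(V_z(m)-V_z(a)\big) &&\text{since $a$ minimizes } G+V_z\\
&\le K\|a-b\| &&\text{by (2).}
\end{aligned}
$$

Thus $\|a-b\|\le\big(K/(n\lambda C)\big)^{1/(\xi-1)}$. By (2), the loss at any test point changes by at most $K\|a-b\|\le\beta$. $\square$

Once the two points are ordered, the proof never uses the fact that $b$ minimizes anything. The same four lines therefore prove a statement about a single dataset.

**Corollary 3.2.** *Let $a$ be a minimizer for $(z_1,\dots,z_n)$, fix $j$, and define $G$ as above. Every $b\in\ell_2(\Gamma)$ that satisfies $G(b)\le G(a)$ and (1) lies within distance $\big(K/(n\lambda C)\big)^{1/(\xi-1)}$ of $a$.*

### 3.3 Comparison with Earlier Proofs

For a fair comparison, we give the two earlier arguments that apply under (1) in the shortest forms we know. Let $a$ minimize $F=G+V_z$, let $b$ minimize $G+V_{z'}$, and put $d=\|a-b\|$.

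The argument of [4, 12], specialized to the midpoint, starts from the two optimality inequalities

$$G(a)+V_z(a)\le G(m)+V_z(m),\qquad G(b)+V_{z'}(b)\le G(m)+V_{z'}(m).$$

It adds them and estimates two loss differences:

$$
\begin{aligned}
n\lambda Cd^\xi&\le G(a)+G(b)-2G(m)\\
&\le\big(V_z(m)-V_z(a)\big)+\big(V_{z'}(m)-V_{z'}(b)\big)\le \tfrac12Kd+\tfrac12Kd .
\end{aligned}
$$

The growth argument of [9, 10], adapted to (1), uses the optimality of $a$ and then that of $b$:

$$
\begin{aligned}
n\lambda Cd^\xi&\le F(a)+F(b)-2F(m)\le F(b)-F(a)\\
&\le\big(V_z(b)-V_z(a)\big)+\big(V_{z'}(a)-V_{z'}(b)\big)\le 2Kd .
\end{aligned}
$$

For strongly convex penalties, the extra factor 2 can be removed by letting the comparison point tend to $a$. Condition (1) does not allow this, since it says nothing about such points.

The table counts what each argument uses to bound $d$.

| Argument | Optimality inequalities | Lipschitz estimates | Stability under (1) |
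|---|---|---|---|
| Addition [4, 12] | 2 | 2 | $\beta$ |
| Growth [9, 10] | 2 | 2 | $2^{1/(\xi-1)}\beta$ |
| Section 3.2 | 1 | 1 | $\beta$ |

The earlier arguments are already short in these forms, so the gain is mainly in the number of ingredients. The second objective, its optimality inequality, and the estimate at the second data point all disappear. What replaces them is the choice of which solution to call $a$.

## 4 Examples

Nothing in this section is needed for Theorem 3.1. We first recover the two applications in [12], and then show that the theorem is sharp.

### 4.1 Stability of $\ell_p$ and Elastic-Net Regularization

Both examples use the identity

$$s^2+t^2-2\Big(\frac{s+t}2\Big)^2=\frac12(s-t)^2. \tag{3}$$

**Corollary 4.1** ([12, Corollaries 4.2 and 4.4]).

*(a) Suppose $V(0,y)\le B$ for all $y$, where $B>0$. For $1<p\le2$, the penalty $\sum_\gamma|\alpha_\gamma|^p$ gives uniform stability with*

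$$\beta=\frac{4L^2\kappa}{p(p-1)n\lambda}\Big(\frac B\lambda\Big)^{\frac{2-p}p}.$$

*(b) For $w_\gamma\ge0$ and $\varepsilon>0$, the penalty $\sum_\gamma(w_\gamma|\alpha_\gamma|+\varepsilon\alpha_\gamma^2)$ gives uniform stability with $\beta=2L^2\kappa/(\varepsilon n\lambda)$.*

*Proof.* (a) Comparing a minimizer $a$ with $0$ gives $\lambda\mathcal P(a)\le B$. Its coordinates therefore lie in $[-\tau,\tau]$, where $\tau=(B/\lambda)^{1/p}$. On this interval the function

$$t\mapsto|t|^p-\tfrac12p(p-1)\tau^{p-2}t^2$$

is convex, because it is continuously differentiable and has nonnegative second derivative away from $0$. Applying midpoint convexity and (3) in each coordinate and summing gives (1) with $\xi=2$ and $C=\frac14p(p-1)\tau^{p-2}$.

(b) The terms $w_\gamma|\alpha_\gamma|$ are convex, so (3) gives (1) with $\xi=2$ and $C=\varepsilon/2$.

In both cases Theorem 3.1 gives the stated $\beta$. $\square$

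### 4.2 Optimality of the Constant

Replacing $G(b)$ by the larger number $G(a)$ might appear wasteful. A penalized median shows that nothing is lost in the worst case.

**Proposition 4.2.** *Fix $n\ge1$, $\xi>1$, and positive $\lambda,L,\kappa,C$. For these parameters, Theorem 3.1 fails if $\beta$ is replaced by any smaller number. This holds even in dimension one, with a convex coercive penalty and unique minimizers.*

*Proof.* Fix $0<\theta<1$ and define $r>0$ by $(2r)^{\xi-1}=\theta K/(n\lambda C)$. Take $\mathcal Y=\mathbb R$ and a single feature $\varphi\equiv\kappa^{1/2}$. Let $s(y)=1$ for $y\ge0$ and $s(y)=-1$ otherwise. Choose $e\in\{0,1\}$ so that $n+e$ is odd, and set

$$V(t,y)=L\,|t-\kappa^{1/2}r\,s(y)|,\qquad \mathcal P(\alpha)=\frac K{n\lambda}\big(\theta|\alpha|+e|\alpha-r|\big).$$

Assumptions (i) and (ii) hold, and $V_z(\alpha)=K|\alpha-r\,s(y)|$. The objective is $K$ times

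$$N_+|\alpha-r|+N_-|\alpha+r|+\theta|\alpha|,$$

where $N_-$ is the number of negative labels and $N_+=n+e-N_-$.

This function strictly decreases to the left of $-r$ and strictly increases to the right of $r$. In between, its slopes are $N_--N_+\pm\theta$, and both have the sign of the odd integer $N_--N_+$. So the unique minimizer is $r$ if $N_+>N_-$, and $-r$ otherwise.

Condition (1) is trivial when the two outputs coincide. When they differ, it holds with equality:

$$\mathcal P(r)+\mathcal P(-r)-2\mathcal P(0)=\frac{2\theta Kr}{n\lambda}=C(2r)^\xi .$$

Finally, the output is $r$ when all labels are positive and $-r$ when all are negative. Changing the labels one at a time, we find two neighbors with different outputs. Their losses at any test point differ by $2Kr=\theta^{1/(\xi-1)}\beta$, which tends to $\beta$ as $\theta\to1$. $\square$

## 5 Discussion

The stability theorem of [12] follows from testing one minimizer against one competitor. Since the constant is unchanged, the new proof can be substituted wherever the theorem is used, including in the generalization and consistency results of [12].

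The proof uses little of the setting. Coercivity of $\mathcal P$ and boundedness of $V(0,\cdot)$, both standing assumptions in [12], play no part in it. The norm enters only through (1), (2), and the identity $\|m-a\|=\frac12\|a-b\|$, so any seminorm satisfying (2) would do. In particular, we may use $\|f_\alpha\|_{\mathcal H}=\inf\{\|u\|:f_u=f_\alpha\}$, which gives the function-space form of the theorem stated in the introduction of [12].

Finally, convexity of the losses and condition (1) serve only to establish

$$\max\{G(a),G(b)\}-G(m)\ \ge\ \tfrac12\,n\lambda C\|a-b\|^\xi .$$

For $\xi=2$, this is a midpoint form of Polyak's strong quasiconvexity [6, 8]. Whenever the shared objective satisfies this inequality, the last two lines of the chain give the same stability bound for Lipschitz losses, convex or not.
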